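\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tp}{{\rm T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}
\title{Competing with the Best Scaling for Regularized PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many covariance estimates rescale the variables, apply principal component analysis (PCA), and adjust the eigenvalues. We study the best estimate of this form, with both the scaling and the eigenvalues chosen by an oracle that sees the data and the true covariance matrix. For Gaussian data with $M$ variables and $N$ samples, where $M/N$ is bounded below one, we give a polynomial-time algorithm whose Kullback--Leibler loss is at most $1+\epsilon$ times the oracle's, plus $O(M\log M/N)$, whenever the oracle beats the sample covariance matrix by a sufficiently large constant factor. In all other cases the bound holds with a constant in place of $1+\epsilon$. Nothing is assumed about the covariance matrix beyond positive definiteness. We also determine the oracle's loss, up to constant factors and the same additive term. In contrast, PCA of the raw or standardized data can lose a factor of order $M$, even with ideal eigenvalues.
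\end{abstract}

\section{Introduction}

Principal component analysis (PCA) depends on the units in which variables are measured, and so do the covariance estimates built on it. Many of these follow one recipe: multiply each variable by a positive number, diagonalize the resulting sample covariance matrix, replace its eigenvalues, and undo the scaling. We call the result a \emph{scaled PCA estimate}. Probabilistic PCA and eigenvalue shrinkage of the covariance or correlation matrix are of this form. So is maximum-likelihood factor analysis when its residual variances are positive \citep{Joreskog67}.

\citet{Kao13} examined both choices in this recipe through out-of-sample likelihood. For fixed units, they took the eigenvalues that maximize this likelihood as a benchmark and showed how a trace penalty moves toward them. They then proposed to learn the units as well, through a nonconvex formulation called STM. It performed best in their experiments, but their analysis of it supposes that the correct scaling is given. This leaves a basic question. Can an efficient algorithm do as well as the best scaling combined with the best eigenvalues?

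We show that it can, whenever scaled PCA offers a large gain. Let $\OPT$ be the smallest Kullback--Leibler loss of any scaled PCA estimate, chosen with knowledge of both the sample and the truth. With $M$ variables and $N$ samples, the sample covariance matrix has loss of order $M^2/N$. If $\OPT\le c_\epsilon M^2/N$, our polynomial-time estimate has loss at most
\[
(1+\epsilon)\,\OPT+C_\epsilon\frac{M\log M}{N}.
\]
Otherwise the same bound holds with a constant in place of $1+\epsilon$. The covariance matrix is arbitrary. The first case includes every factor model with $o(M)$ factors, whatever its loadings and residual variances. An additive term of order $M/N$ is unavoidable.

The result has three ingredients. First, we find a good scaling by coordinate descent on a log-determinant in which the scale parameters are \emph{complex}. Every approximate stationary point turns out to be adequate. Second, we show that the oracle's loss is governed by an effective number of factors, and that when this number is $o(M)$ the oracle gains almost nothing by varying the eigenvalues in the bulk of the spectrum. Both facts hold for all scalings simultaneously. Third, we show that the oracle's estimate is then nearly sparse in a dictionary that can be computed from the data. A convex program therefore matches it without having to find the oracle's scaling.

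Our benchmark extends the one used for nonlinear shrinkage \citep{Ledoit11,Ledoit20,Lin24} and spiked models \citep{Donoho18}. Those results keep the units fixed and impose conditions on the population spectrum. \citet{Leeb21} combine whitening with optimal shrinkage, for a fixed number of suitably generic spikes and a noise covariance that is known or consistently estimated. Scalings that equalize noise have also been learned from data; see \citet{Landa26} for recent work. Guarantees for low-rank plus diagonal models commonly use bounded eigenvalues \citep{Wu20} or incoherence \citep{Zhang22}, and finding a decomposition of minimum rank is NP-hard \citep{Tuncel23}. We know of no earlier guarantee relative to the best scaling.

Several of our tools have precedents. The complex objective combines the scaling of \citet{Forster02} with the complex parametrization of the Cauchy family \citep{McCullagh96}. \citet{Kelner24} compute a different rescaling for regression with latent factors, and our dictionary adapts the iterative peeling of \citet{Kelner23}. Fitting eigenvalues on held-out data is studied by \citet{Lam16}. The penalty in our convex program is due to \citet{Bogdan15}.

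\section{Problem Formulation}

We observe independent $x_{(1)},\ldots,x_{(N)}\sim\mathcal N(0,\Sigma_*)$, where $\Sigma_*\succ0$ is $M\times M$. Let $S=\frac1N\sum_n x_{(n)}x_{(n)}^\tp$. The loss of an estimate $\Sigma\succ0$ is its shortfall in expected out-of-sample log-likelihood,
\[
\KL(\Sigma)=\tfrac12\left(\tr(\Sigma^{-1}\Sigma_*)-M-\log\det(\Sigma^{-1}\Sigma_*)\right).
\]
Throughout, $D$ denotes a positive definite diagonal matrix. A scaled PCA estimate with scaling $D$ is a matrix
\[
D^{1/2}B\diag(h_1,\ldots,h_M)B^\tp D^{1/2},\qquad h_i>0,
\]
where $B$ is any orthonormal eigenbasis of $D^{-1/2}SD^{-1/2}$. Let $\OPT(D)$ be the infimum of the loss over these estimates, and put
\[
\OPT=\inf_D\OPT(D).
\]
The infimum is taken after the sample is drawn. In particular, $\OPT$ is at most the loss of STM at any local or global optimum and with any penalty coefficient.

We fix $\bar\rho<1$, assume $\rho=M/N\le\bar\rho$, and write $\tau=\sqrt\rho$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\bar\rho$. Subscripts indicate further dependence. We use the slightly enlarged Mar\v{c}enko--Pastur interval
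\[
\calI(\delta)=\left[(1-(1+\delta)\tau)^2,\ (1+(1+\delta)\tau)^2\right].
\]
Our parameter $\delta$ is at most a small constant $\delta_0$ satisfying $(1+3\delta_0)\sqrt{\bar\rho}<1$. An event holds \emph{with high probability} if, for fixed $\delta$, its probability tends to one as $M\to\infty$, uniformly in $N$ and $\Sigma_*$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_L$ for the orthogonal projection onto $L$.

\section{Learning Algorithms}

\subsection{Finding a Scaling}

We want units in which most eigenvalues are close to one. Marginal variances do not provide them, since one strong factor can dominate every variance. We instead give each variable a parameter $z_j$ in the upper half-plane. With $Z=\diag(z_1,\ldots,z_M)$ and a sample covariance matrix $S'$, we apply coordinate descent to
\begin{equation}\label{eq:energy}
\mathcal E(Z)=\log\left|\det(e^{\ii\tau}S'-\bar Z)\right|^2-\sum_j\log\im z_j.
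\end{equation}
We refer to the following procedure as \emph{complex scaling} (CS). The constant $C_1$ depends only on $\bar\rho$ and is fixed in the proof of Lemma \ref{lem:scaling}.

\medskip\noindent\textbf{Algorithm 1 (CS).} Input: $S'\succ0$, $\tau$, $\delta$.
\begin{enumerate}
\item Set $A=e^{\ii\tau}S'$ and $z_j=A_{jj}$ for all $j$.
\item Write $\zeta_j=\bar z_j+1/[(A-\bar Z)^{-1}]_{jj}$. While some $j$ has $|\zeta_j-z_j|>\frac14|\zeta_j-\bar z_j|$, replace one such $z_j$ by $\zeta_j$ and recompute the $\zeta$'s.
\item Form $S^\circ$ from $|Z|^{-1/2}S'|Z|^{-1/2}$ by replacing each eigenvalue \emph{outside} $[e^{-C_1\tau},e^{C_1\tau}]$ by one. Set $\hat D=|Z|\diag(S^\circ)$.
\item Form $\Sigma_0$ from $\hat D^{-1/2}S'\hat D^{-1/2}$ by replacing each eigenvalue \emph{inside} $\calI(2\delta)$ by one. Return $\Sigma_{\rm CS}=\hat D^{1/2}\Sigma_0\hat D^{1/2}$.
\end{enumerate}

The following deterministic result says that $|Z|$ nearly agrees with every scaling that concentrates the spectrum.

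\begin{theorem}\label{thm:cs}
Step 2 stops after
\[
O\left(M\log\frac{2M}{\tau}+\log\frac{\prod_jS'_{jj}}{\det S'}\right)
\]
updates, each using $O(M^2)$ arithmetic operations. For every $a>0$ there is a constant $C_a$ with the following property. If $D^{-1}S'$ has at most $m$ eigenvalues outside $[e^{-a\tau},e^{a\tau}]$, then the final $Z$ satisfies
$\left|\log(|z_j|/D_{jj})\right|\le C_a\tau$
for all but at most $8m$ indices $j$.
\end{theorem}

The number of updates is polynomial in the bit length of the input.

\subsection{Refining the Estimate}

CS will be within a constant factor of the oracle. To remove this factor, we must account for the few variables on which the oracle's scaling differs substantially from ours. We do so by fitting a sparse correction on held-out data, a method we call \emph{refined complex scaling} (RCS). Its output need not be a scaled PCA estimate.

\medskip\noindent\textbf{Algorithm 2 (RCS).} Input: the sample and $\delta$.
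\begin{enumerate}
\item Let $S''$ be the sample covariance matrix of the last $n''=\lceil\delta^7N\rceil$ observations, and $S'$ that of the others. Run CS on $S'$ with $\tau=\sqrt{M/N}$, and multiply all observations by $\hat D^{-1/2}$. In these units put
\[
\Gamma=\Sigma_0^{-1/2},\qquad \Phi=(\Gamma S'\Gamma-aI)/b,\qquad\text{where }[a-b,a+b]=\calI(2\delta).
\]
\item Let $L_0$ be the range of $\Sigma_0-I$. With $\gamma=\delta^{12}$ and $t_*=\lceil1/\gamma\rceil$, define for $0\le t<t_*$
\[
J_{t+1}=\{j:\|P_{L_t}e_j\|^2\ge\gamma\},\qquad L_{t+1}=L_t+\spn\{e_j:j\in J_{t+1}\}.
\]
\item Let $G$ have the columns $\Phi^lq$, where $0\le l\le d=\lceil\delta^{-2}\rceil$ and $q$ ranges over $e_1,\ldots,e_M$ and an orthonormal basis of $L_{t_*}$.
\item Over symmetric $A$ with $\Theta=I+GAG^\tp\succ0$, minimize to accuracy $\rho$
\[
\tr(\Theta\Gamma S''\Gamma)-\log\det\Theta+\pen(A).
\]
Here $\pen(A)=\sum_{j=1}^p\mu_j|A|_{(j)}$, the numbers $|A|_{(1)}\ge\cdots\ge|A|_{(p)}$ are the absolute values of all entries of $A$, and $\mu_j=\delta^{-1}\sqrt{\log(ep/j)/n''}$.
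\item Return $\Sigma_{\rm RCS}=\hat D^{1/2}(\Gamma\Theta\Gamma)^{-1}\hat D^{1/2}$.
\end{enumerate}

The penalty is a norm, so Step 4 is a convex program in $O_\delta(M^2)$ variables. It can be solved to the stated accuracy in polynomial time, for example by the ellipsoid method.

\section{Analysis}

\subsection{The Loss of the Oracle}

For $A,B\succ0$, let $\ell_1,\ldots,\ell_M$ be the eigenvalues of $B^{-1}A$, and define
\[
\kappa(A,B)=\sum_i\min\left\{1,\frac{\log^2\ell_i}{\rho}\right\},\qquad \kappa_*=\inf_D\kappa(\Sigma_*,D).
\]
We regard $\kappa_*$ as an effective number of factors. A direction counts fully if it deviates from $D$ by more than the noise level $\tau$, whether upward or downward, and counts fractionally otherwise. A model with $K$ factors has $\kappa_*\le K$ if its residual variances are positive. In general it has $\kappa_*\le2K$, since at most $K$ residual variances can vanish.

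\begin{theorem}\label{thm:oracle}
With high probability, simultaneously for all $D$,
\[
c\rho\inf_{t>0}\kappa(\Sigma_*,tD)-C\rho\log M\ \le\ \OPT(D)\ \le\ C\rho\inf_{t>0}\kappa(\Sigma_*,tD).
\]
Moreover, with high probability, CS applied to $S$ with $\delta=\delta_0$ satisfies
\[
\KL(\Sigma_{\rm CS})\lesssim\rho(\kappa_*+1)\lesssim\OPT+\rho\log M.
\]
\end{theorem}

Because the lower bound is uniform in $D$, it applies to scalings computed from the data. It shows that the two customary choices can forfeit the whole order-of-magnitude benefit of factor structure.

\begin{proposition}\label{prop:standard}
For even $M$ there are one-factor models in which, with high probability, $\OPT\lesssim M/N$, while $\OPT(I)$ and $\OPT(\diag S)$ are both at least $cM^2/N$.
\end{proposition}

\subsection{Matching the Oracle}

We now state our main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are positive $\delta,c_\epsilon,C_\epsilon,M_\epsilon$, depending only on $\epsilon$ and $\bar\rho$, with the following property. For all $M_\epsilon\le M\le\bar\rho N$ and every $\Sigma_*\succ0$, both of these statements hold with probability at least $1-\epsilon$:
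\begin{enumerate}
\item $\KL(\Sigma_{\rm RCS})\le C_\epsilon\left(\OPT+M\log M/N\right)$.
\item If $\OPT\le c_\epsilon M^2/N$, then
\[
\KL(\Sigma_{\rm RCS})\le(1+\epsilon)\,\OPT+C_\epsilon\frac{M\log M}{N}.
\]
\end{enumerate}
\end{theorem}

The oracle here uses all $N$ observations. Combining Theorems \ref{thm:oracle} and \ref{thm:main}, RCS is asymptotically within a factor $1+\epsilon$ of the oracle along any sequence with $\log M\ll\kappa_*\ll M$. The additive term is optimal up to the logarithm: every diagonal $\Sigma_*$ has $\OPT=0$, whereas estimating $M$ unknown variances incurs a loss of order $M/N$.

\section{Conclusion}

Whenever some scaled PCA estimate greatly improves on the sample covariance matrix, a polynomial-time algorithm matches the best one to first order, up to an additive $O(M\log M/N)$. This requires no factor model, incoherence, eigenvalue gap or bound on the condition number.

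Some questions remain. When $\OPT$ is of order $M^2/N$, we obtain only a constant factor. We do not know whether the additive $\log M$ is needed, and our results do not cover $M\ge N$ or non-Gaussian data. Finally, the parameters of RCS were chosen to simplify the proof. Its constants are large, and we have not evaluated it empirically.

\appendix
\section{Proofs}

For $A,B\succ0$, write $A\approx B$ if all eigenvalues of $B^{-1}A$ are $e^{O(\tau)}$. This relation, the function $\kappa$ and the loss are invariant under a common linear change of coordinates. We begin with their basic properties.

\begin{lemma}\label{lem:basic}
\textup{(a)} $\kappa(A,B)\le\rank(A-B)$ and $\kappa(A,A')\le4\kappa(A,B)+4\kappa(B,A')$.

\textup{(b)} If $\Sigma\approx\Sigma_*$, then $\KL(\Sigma)\asymp\rho\kappa(\Sigma_*,\Sigma)\asymp\|\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}-I\|_F^2$.

\textup{(c)} Suppose the spectrum of $\Sigma_*^{-1}S'$ lies in $\calI(\delta)$. For every $D$, at most $C\delta^{-2}\kappa(\Sigma_*,D)$ eigenvalues of $D^{-1}S'$ lie outside $\calI(2\delta)$. Step 4 of CS, with $D$ in place of $\hat D$, gives loss at most $C\delta^{-2}\rho\kappa(\Sigma_*,D)$.
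\end{lemma}
\begin{proof}
(a) The rank bound is immediate. Let $\sigma_i(A,B)$ be the $i$th largest absolute logarithm of an eigenvalue of $B^{-1}A$. The Courant--Fischer theorem, applied at both ends of the spectrum, gives $\sigma_{i+j-1}(A,A')\le\sigma_i(A,B)+\sigma_j(B,A')$. Take $j=i$, square, truncate and sum.

(b) This follows from $x-1-\log x\asymp\log^2x\asymp(x-1)^2$ on compact subsets of $(0,\infty)$.

(c) The ratio of the $i$th eigenvalues of $D^{-1}S'$ and $D^{-1}\Sigma_*$ lies in $\calI(\delta)$. If the former is outside $\calI(2\delta)$, the latter has absolute logarithm at least $c\delta\tau$. This gives the count. The estimate $\Sigma$ differs from $D$ by a matrix of at most that rank, and $\Sigma\approx S'\approx\Sigma_*$. Now use (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cs}]
Let $Y=\im Z$. For a complex symmetric $A$ with $\im A\succ0$, put $\tilde A=Y^{-1/2}(A-\operatorname{Re}Z)Y^{-1/2}$ and
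\[
U(A)=(\tilde A-\ii)(\tilde A+\ii)^{-1}=I-2\ii Y^{1/2}(A-\bar Z)^{-1}Y^{1/2}.
\]
Then
\begin{equation}\label{eq:cayley}
I-U^*U=4(\tilde A+\ii)^{-*}(\im\tilde A)(\tilde A+\ii)^{-1}\succ0,
\end{equation}
so $\|U\|<1$. For $A=e^{\ii\tau}S'$ we have $U_{jj}=(\zeta_j-z_j)/(\zeta_j-\bar z_j)$. In particular, $\im\zeta_j>0$.

By the Schur complement formula, $\zeta_j$ does not depend on $z_j$, and $\det(A-\bar Z)$ is $\zeta_j-\bar z_j$ times a factor that does not depend on $z_j$. An update therefore changes \eqref{eq:energy} by
\[
\log\frac{4\im\zeta_j\im z_j}{|\zeta_j-\bar z_j|^2}=\log(1-|U_{jj}|^2)\le-\frac1{16}.
\]
Taking determinants in \eqref{eq:cayley} gives $\mathcal E(Z)\ge M\log(4\sin\tau)+\log\det S'$. The iteration commutes with diagonal scaling, so we may assume $\diag S'=I$. Initially $\mathcal E\le2M\log(M+1)-M\log\sin\tau$. This bounds the number of updates. Each is a rank-one update of an inverse.

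Now fix the final $Z$, for which $|U(A)_{jj}|\le1/4$ for all $j$. By hypothesis, $S'-D^{1/2}e^HD^{1/2}$ has rank at most $m$ for some real symmetric $H$ with $\|H\|\le a\tau$. Define
\[
A_w=e^{\ii\tau}D^{1/2}e^{wH}D^{1/2},\qquad |\im w|<1/a.
\]
The eigenvalues of $e^{\ii\tau}e^{wH}$ have arguments in $(0,2\tau)\subset(0,\pi)$, so $\im A_w\succ0$. The matrix $U(A)-U(A_1)$ has rank at most $m$ and norm at most two. The moduli of its diagonal entries thus sum to at most $2m$. Hence $|U(A_1)_{jj}|\le1/2$ for all but at most $8m$ indices.

For each remaining $j$, the map $w\mapsto U(A_w)_{jj}$ is holomorphic from the strip to the unit disc. By the Schwarz--Pick lemma there is $\theta_a<1$, depending only on $a$, such that
\[
\left|\frac{\xi-z_j}{\xi-\bar z_j}\right|=|U(A_0)_{jj}|\le\theta_a,\qquad \xi=e^{\ii\tau}D_{jj}.
\]
Since $|\xi-\bar z_j|\le|\xi-z_j|+2\min\{\im\xi,\im z_j\}$, we obtain $|\xi-z_j|\le C_a\min\{\tau D_{jj},|z_j|\}$. Thus $|z_j|/D_{jj}$ is within $C_a\tau$ of one and is at least $1/(1+C_a)$. The claim follows after enlarging $C_a$.
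\end{proof}

\begin{lemma}\label{lem:scaling}
Let $S'$ be $S$ or the training matrix of RCS. With high probability, the spectrum of $\Sigma_*^{-1}S'$ lies in $\calI(\delta)$ and $\kappa(\Sigma_*,\hat D)\lesssim\kappa_*+1$.
\end{lemma}
\begin{proof}
The singular values of an $M\times n$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{Davidson01}. Taking $t=\delta\sqrt M/2$ gives the first claim.

Let $k=\kappa_*+1$ and fix a deterministic $D$ with $\kappa(\Sigma_*,D)\le k$. Write
\[
A=(D^{-1/2}\Sigma_*D^{-1/2})^{1/2},\qquad S'=D^{1/2}AWAD^{1/2},
\]
where $W$ is a sample covariance matrix of standard Gaussian vectors. Chebyshev's inequality gives $\sum_j(W_{jj}-1)^2\lesssim\rho$ with high probability. Form $A_\circ$ from $A$ by replacing the eigenvalues outside $[e^{-\tau/2},e^{\tau/2}]$ by one. Then $\rank(A-A_\circ)\le k$ and $\|A_\circ-I\|_F^2\lesssim\rho k$.

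All but $k$ eigenvalues of $D^{-1}S'$ are $e^{O(\tau)}$. By Theorem \ref{thm:cs}, so are all but $8k$ diagonal entries of $E=(D|Z|^{-1})^{1/2}$. Form $E_\circ$ by replacing the exceptions by one. Then
\[
|Z|^{-1/2}S'|Z|^{-1/2}=EAWAE
\quad\text{and}\quad
S_1=E_\circ A_\circ WA_\circ E_\circ
\]
differ by a matrix of rank $O(k)$. The spectrum of $S_1$ lies in $[e^{-C_1\tau},e^{C_1\tau}]$ for a constant $C_1$ depending only on $\bar\rho$. This is the constant used in CS.

By interlacing, Step 3 changes only $O(k)$ eigenvalues. Hence $S^\circ-S_1$ has rank $O(k)$ and norm $O(\tau)$, and so $\|S^\circ-E_\circ WE_\circ\|_F^2\lesssim\rho k$. Comparing diagonals gives
\[
\sum_j\log^2\left(S^\circ_{jj}/(E_\circ)_{jj}^2\right)\lesssim\rho k.
\]
Outside the exceptions, this ratio is $\hat D_{jj}/D_{jj}$. Thus $\kappa(D,\hat D)\lesssim k$, and Lemma \ref{lem:basic}(a) completes the proof.
\end{proof}

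We next control all scalings at once. From now on let
\[
W=\Sigma_*^{-1/2}S\Sigma_*^{-1/2},\qquad V=\frac{W-(1+\rho)I}{\tau},\qquad \Omega_D=\Sigma_*^{-1/2}D\Sigma_*^{-1/2}.
\]
Let $\calF$ be the deterministic set of all matrices $f(\Omega_D)$, over all $D$ and all functions $f:(0,\infty)\to[-1,1]$. We write $[A,B]=AB-BA$.

\begin{lemma}\label{lem:iso}
Let $\eta=\delta^{1/6}$. With high probability, the spectrum of $W$ lies in $\calI(\delta)$ and the following hold.

\textup{(a)} Every traceless $F\in\calF$ has $\|[F,W^{-1}]\|_F\ge c\tau\|F\|_F-C\tau\sqrt{\log M}$.

\textup{(b)} Every traceless $F\in\calF$ can be written as $F_0+[V,A]$, with $A$ antisymmetric, $\|A\|_F\le\|F\|_F/\eta$, and $\|F_0\|_F^2\lesssim\eta\|F\|_F^2+\log M$.

\textup{(c)} For $t\in\delta\mathbb Z\cap[-2,2]$, let $R_t=((V-t)^2+\delta^2)^{-1}$ and $r_t=\tr R_t/M$. Then $r_t\ge c\delta^{-1/2}$, and every projection $\Pi\in\calF$ satisfies
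\[
\|\Pi(R_t-r_tI)\Pi\|_F^2\le C_\delta\left((\rank\Pi)^2/M+\log M\right).
\]
\end{lemma}
\begin{proof}
We first cover $\calF$. By interpolation, each member is $\sum_{l<M}c_l\Omega_D^l$. Its entries are polynomials of degree at most $M$ in the $2M$ variables $c_l,D_{jj}$. Now $q\ge v$ real polynomials of degree at most $M$ in $v$ variables have at most $(CMq/v)^v$ sign patterns \citep{Warren68,Pollack93}. Compare each entry with each point of $M^{-2}\mathbb Z\cap[-1,1]$. This partitions $\calF$ into $\exp(O(M\log M))$ classes of Frobenius diameter at most $1/M$. Every subset of $\calF$ therefore contains a $1/M$-net of that size.

Write $W=O\Lambda O^\tp$, with $O$ Haar distributed on $SO(M)$ and independent of $\Lambda$. We use two standard facts \citep{Meckes19}. First, if $F$ is fixed, symmetric and traceless, the off-diagonal entries of $O^\tp FO$ have second moment
\begin{equation}\label{eq:haar}
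\frac{\|F\|_F^2}{(M+2)(M-1)},
\end{equation}
and the diagonal entries have second moment at most twice this. Second, a function of $O$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $Lu$ with probability at most $2e^{-cMu^2}$.

Condition on $\Lambda$, and take weights $a_{ij}\in[-1,1]$. The function
\[
\Big(\sum_{ij}a_{ij}^2(O^\tp FO)_{ij}^2\Big)^{1/2}
\]
is $2$-Lipschitz in $O$ and $1$-Lipschitz in $F$. A union bound over the net shows that, with high probability, it is within $C\sqrt{\log M}$ of its root mean square for all traceless $F\in\calF$. Likewise, $\|\Pi(R_t-r_tI)\Pi\|_F$ is within $C_\delta\sqrt{\log M}$ of its root mean square for all projections $\Pi\in\calF$. By \eqref{eq:haar}, applied to the traceless part of $R_t$, that root mean square is at most $C_\delta\rank\Pi/\sqrt M$.

Along any sequence with $M\to\infty$ and $\tau\to\tau_0$, the spectral distribution of $V$ converges in probability to the law with density
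\[
\frac{\sqrt{4-x^2}}{2\pi(1+\tau_0^2+\tau_0x)}\asymp\sqrt{4-x^2},\qquad |x|\le2.
\]
This is due to \citet{Marcenko67} for $\tau_0>0$ and to \citet{Bai88} for $\tau_0=0$. Passing to subsequences, we find that with high probability the eigenvalues $v_i$ of $V$ have three properties. A fraction at least $c$ of pairs has $|v_i-v_j|\ge1$. A fraction at most $C\eta$ of pairs has $|v_i-v_j|\le\eta$. A fraction at least $c\delta^{3/2}$ of the $v_i$ lies within $\delta$ of each grid point $t$.

The last property completes (c). The first gives (a), using $a_{ij}=(\Lambda_{ii}^{-1}-\Lambda_{jj}^{-1})/(C\tau)$. For (b), work in the eigenbasis of $V$. Let $F_0$ retain the entries of $F$ with $|v_i-v_j|\le\eta$. Set $A_{ij}=F_{ij}/(v_i-v_j)$ on the other pairs, and $A_{ij}=0$ on these. The bound on $F_0$ follows using $a_{ij}=\mathbf 1\{|v_i-v_j|\le\eta\}$.
\end{proof}

It is convenient to describe a scaled PCA estimate $\Sigma$ by generalized eigenvectors. Let $\Lambda=\diag(s_i)$ now hold the eigenvalues of $D^{-1}S$, and put $Y=D^{-1/2}B\Lambda^{-1/2}$. Then
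\begin{equation}\label{eq:pencil}
Y^\tp SY=I,\qquad Y^\tp DY=\Lambda^{-1},\qquad Y^\tp\Sigma Y=H,
\end{equation}
where $H$ is an arbitrary positive diagonal matrix. Up to a term independent of $H$, the loss is $\frac12\sum_i(Y_i^\tp\Sigma_*Y_i/H_{ii}+\log H_{ii})$. The optimal choice is thus $H_{ii}=Y_i^\tp\Sigma_*Y_i$.

Multiplying $D$ by a scalar does not change the available estimates. Let $f(\omega)$ be $\tau^{-1}\log\omega$ clipped to $[-1,1]$, and call $D$ \emph{centered} if $\tr f(\Omega_D)=0$. By continuity, every $D$ has a centered multiple. Call $i$ a \emph{bulk index} if $s_i\in\calI(3\delta)$.

\begin{lemma}\label{lem:flat}
On the event of Lemma \ref{lem:iso}, the following holds for every centered $D$ and every eigenbasis. Let $\Sigma$ be the estimate with optimal $H$. Obtain $\Sigma_\flat$ from it by resetting $H_{ii}=1/s_i$ at the bulk indices. Then $\Sigma_\flat\approx\Sigma_*$ and, with $k=\kappa(\Sigma_*,D)$,
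\begin{align}
\rho k&\lesssim\KL(\Sigma)+\rho\log M,\label{eq:lower}\\
\KL(\Sigma_\flat)&\le\KL(\Sigma)+C\delta^{1/6}\rho k+C_\delta\rho\left(k^2/M+\log M\right).\label{eq:flat}
\end{align}
\end{lemma}
\begin{proof}
Write $\Omega=\Omega_D$ and $F=f(\Omega)$, so that $F$ is traceless and $\|F\|_F^2=k$. Both choices of $H_{ii}$ are $e^{O(\tau)}$. Hence $\Sigma,\Sigma_\flat\approx S\approx\Sigma_*$.

\emph{The lower bound.} Let $E=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$ and $Q=W^{-1}E$. By \eqref{eq:pencil}, $DS^{-1}\Sigma$ is symmetric, and hence so is $\Omega Q$. In an eigenbasis of $\Omega$, this says $\omega_iQ_{ij}=\omega_jQ_{ji}$. Therefore
\[
|Q_{ij}-Q_{ji}|=|1-\omega_i/\omega_j|\,|Q_{ij}|\ge c\tau\,|f(\omega_i)-f(\omega_j)|\,|Q_{ij}|.
\]
Since $Q-Q^\tp=[W^{-1}-I,E-I]$ and $\|W^{-1}-I\|\lesssim\tau$, it follows that $\|[F,Q]\|_F\lesssim\|E-I\|_F$. As $Q=W^{-1}+W^{-1}(E-I)$, we also have $\|[F,W^{-1}]\|_F\lesssim\|E-I\|_F$. Lemmas \ref{lem:iso}(a) and \ref{lem:basic}(b) give \eqref{eq:lower}.

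\emph{The cost of resetting.} Let $y_i$ be the unit vector along $\Sigma_*^{1/2}Y_i$. These vectors are $W$-orthogonal, so the matrix with columns $y_i$ has norm $O(1)$. Put $X=(\Omega-I)/\tau$ and $t_i=(s_i-1-\rho)/\tau$. The equation $Wy_i=s_i\Omega y_i$ becomes
\begin{equation}\label{eq:eig}
(V-t_i)y_i=s_iXy_i.
\end{equation}
For a bulk index, $s_i\asymp1$ and $t_i$ is within $C\delta$ of $[-2,2]$. Consequently $\|Xy_i\|\lesssim1$ and $y_i^\tp\Omega y_i\asymp1$. Resetting $H_{ii}$ costs $\frac12(x-1-\log x)$, where $1/x=y_i^\tp\Omega y_i$. Hence
\begin{equation}\label{eq:cost}
\KL(\Sigma_\flat)-\KL(\Sigma)\lesssim\rho\sum_{i\ \rm bulk}(y_i^\tp Xy_i)^2.
\end{equation}

We claim that $\|Xy_i\|^2\lesssim\delta^{1/2}$ for all but $C_\delta(k^2/M+\log M)$ bulk indices. Let $\Pi\in\calF$ project onto the eigenvectors of $X$ whose eigenvalues exceed $\delta$ in modulus. Its rank is $O(k/\delta^2)$. Put $u_i=s_i\Pi Xy_i$. By \eqref{eq:eig}, the matrix with columns $u_i$, over bulk indices, has norm $O(1)$. Choose a grid point $t$ within $C\delta$ of $t_i$. Then
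\[
\|(V-t-\ii\delta)y_i-u_i\|\lesssim\delta,
\]
and so $u_i^\tp R_tu_i=\|(V-t-\ii\delta)^{-1}u_i\|^2\lesssim1$. By Lemma \ref{lem:iso}(c), all but $C_\delta(k^2/M+\log M)$ bulk indices satisfy $\|\Pi(R_t-r_tI)\Pi u_i\|\le1$ at every grid point. For these indices, which we call good, $r_t\|u_i\|^2\lesssim1$. Since $\|(I-\Pi)X\|\le\delta$, the claim follows.

Each of the other bulk indices contributes $O(1)$ to the sum in \eqref{eq:cost}. For the good ones, use Lemma \ref{lem:iso}(b) to write
\[
X=X\varphi(\Omega)+F_0+[V,A],\qquad \varphi(\omega)=1-\frac{\tau f(\omega)}{\omega-1},\quad\varphi(1)=0.
\]
Here $|\varphi|\lesssim|f|$, as one sees by treating $|\log\omega|\le\tau$ and $|\log\omega|>\tau$ separately. As in the virial theorem, antisymmetry of $A$ and \eqref{eq:eig} give $y_i^\tp[V,A]y_i=2s_i(Xy_i)^\tp Ay_i$. Therefore
\begin{align*}
\sum_{i\ \rm good}(y_i^\tp Xy_i)^2
&\lesssim\delta^{1/2}\left(\|\varphi(\Omega)\|_F^2+\|A\|_F^2\right)+\|F_0\|_F^2\\
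&\lesssim(\delta^{1/2}\eta^{-2}+\eta)k+\log M.
\end{align*}
Since $\eta=\delta^{1/6}$, this proves \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Take $\delta=\delta_0$. The lower bound is \eqref{eq:lower}, applied to a centered multiple of $D$. The upper bound is Lemma \ref{lem:basic}(c), applied to each $tD$. The same lemma and Lemma \ref{lem:scaling} give $\KL(\Sigma_{\rm CS})\lesssim\rho(\kappa_*+1)$. The final inequality follows by taking the infimum over $D$ in the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:standard}]
Let $R$ be diagonal, with half its entries equal to $1$ and half equal to $4$. Let $\Sigma_*=R+\theta\mathbf 1\mathbf 1^\tp$, so that $\kappa(\Sigma_*,R)\le1$. For fixed $M,N$, we have $\max_jS_{jj}/\min_jS_{jj}\to1$ in probability as $\theta\to\infty$. Choose $\theta$ so that this ratio is at most two with probability at least $1-1/M$.

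If the entries of $D$ are within a factor of two of each other, then $|\log(R_{jj}/D_{jj})|\ge\frac12\log2$ throughout one of the two halves. By Lemma \ref{lem:basic}(a), $\kappa(\Sigma_*,D)\ge cM-1$. Theorem \ref{thm:oracle} now gives all three bounds.
\end{proof}

Two more lemmas describe Steps 2 and 4 of RCS. The first deals with near-dependencies between $L_0$ and coordinate vectors.

\begin{lemma}\label{lem:peel}
We have $\dim L_{t_*}\le C_\delta\dim L_0$. For any index set $J$, let $L=L_0+\spn\{e_j:j\in J\}$. Let the columns of $Q$ be an orthonormal basis of $L_{t_*}$ together with the $e_j$, $j\in J$. Then $P_L=QA+\Pi'$, where $\|A\|\le3$ and $\Pi'$ is a projection of rank at most $3\gamma|J|$.
\end{lemma}
\begin{proof}
Set $J_0=\emptyset$. The space $L_t$ is the orthogonal sum of $\spn\{e_j:j\in J_t\}$ and a space of dimension at most $\dim L_0$. Thus $|J_{t+1}\setminus J_t|\le\gamma^{-1}\dim L_0$, which proves the first claim.

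The sets $J_t$ increase, so some $t<t_*$ has $|J\cap(J_{t+1}\setminus J_t)|\le\gamma|J|$. Put $J'=J\setminus J_{t+1}$. Then $\sum_{j\in J'}\|P_{L_t}e_j\|^2\le\gamma|J|$. Hence $\spn\{e_j:j\in J'\}$ has a subspace $\mathcal V$, of codimension at most $2\gamma|J|$, on which $\|P_{L_t}v\|^2\le\|v\|^2/2$. The space
\[
L'=L_0+\spn\{e_j:j\in J\cap J_t\}+\mathcal V
\]
has codimension at most $3\gamma|J|$ in $L$. Each $x\in L'$ is uniquely $u+v$ with $u\in L_t$ and $v\in\mathcal V$. Projecting off $L_t$ gives $\|v\|\le\sqrt2\|x\|$, and so $\|u\|\le(1+\sqrt2)\|x\|$. Thus $P_{L'}=QA$ with $\|A\|\le3$. Take $\Pi'=P_L-P_{L'}$.
\end{proof}

From here on we use the units of RCS, in which $\hat D=I$. For a covariance matrix $\Sigma$, write $\tilde\Sigma=\Gamma\Sigma\Gamma$. Let $\mathcal L(\Theta)=\KL((\Gamma\Theta\Gamma)^{-1})$. By construction, $\tilde S'=aI+b\Phi$ and $\|\Phi\|\le1$.

\begin{lemma}\label{lem:validate}
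Condition on training data for which the conclusions of Lemma \ref{lem:scaling} hold. For large $M$, with probability at least $1-\delta$, every feasible $A$ satisfies
\[
\KL(\Sigma_{\rm RCS})\le\mathcal L(I+GAG^\tp)+\pen(A)+\rho.
\]
\end{lemma}
\begin{proof}
Let $E=G^\tp(\tilde S''-\tilde\Sigma_*)G$. The columns of $G$ have norm at most one, and $\tilde\Sigma_*\approx I$. For large $M$ we have $\mu_1\le1$. Bernstein's inequality then shows that each entry of $E$ exceeds $\mu_j/2$ in modulus with probability at most $2(ep/j)^{-c/\delta^2}$. By Markov's inequality,
\[
\Pr\left(|E|_{(j)}>\mu_j/2\right)\le2(ep/j)^{1-c/\delta^2}.
\]
The sum of these bounds over powers of two $j\le p$ is at most $\delta$. Outside these events, $|E|_{(j)}\le\mu_j$ for every $j$, and so $|\tr(AE)|\le\pen(A)$ for every $A$. Up to a constant, the objective of Step 4 equals $2\mathcal L(\Theta)+\tr(AE)+\pen(A)$. Compare its values at the output and at $A$.
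\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the events of Lemmas \ref{lem:scaling}, \ref{lem:iso} and \ref{lem:validate}. Taking $A=0$ in Lemma \ref{lem:validate} and using Lemma \ref{lem:basic}(c) gives $\KL(\Sigma_{\rm RCS})\le C_\delta\rho(\kappa_*+1)$. With \eqref{eq:lower}, this proves the first statement.

For the second, let $k=\OPT/\rho+K_\delta\log M$, where $K_\delta$ is a sufficiently large constant depending on $\delta$. By taking $c_\epsilon$ small and $M_\epsilon$ large, we may assume
\begin{equation}\label{eq:range}
K_\delta\log M\le k\le M/K_\delta.
\end{equation}
Call a matrix \emph{negligible} if its Frobenius norm is $O(\delta\tau\sqrt k)$. Recall that constants without subscripts do not depend on $\delta$.

\emph{Step 1: the comparator.} As a function of $S$ and $\Sigma_*$ alone, choose a scaled PCA estimate with centered $D$, optimal $H$, and loss at most $\OPT+\rho$. Lemma \ref{lem:flat} and \eqref{eq:range} give $\kappa(\Sigma_*,D)\lesssim k$ and
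\begin{equation}\label{eq:comp}
\KL(\Sigma_\flat)\le\OPT+C\delta^{1/6}\rho k.
\end{equation}
By Lemma \ref{lem:scaling}, $\kappa(\Sigma_*,I)\lesssim k$, and hence $\kappa(D,I)\lesssim k$. Let $J=\{j:|D_{jj}-1|>\delta^3\tau\}$. Let $\Delta$ be $D-I$ with the entries indexed by $J$ set to zero. Then
\[
|J|\lesssim k/\delta^6,\qquad\|\Delta\|\le\delta^3\tau,\qquad\|\Delta\|_F\lesssim\tau\sqrt k.
\]
Let $\Pi$ project onto $L=L_0+\spn\{e_j:j\in J\}$, and put $\Pi^\perp=I-\Pi$. Since $\Pi^\perp\Gamma=\Pi^\perp$ and $\Pi^\perp D=\Pi^\perp(I+\Delta)$,
\begin{equation}\label{eq:key}
\Pi^\perp\tilde D=\Pi^\perp+\Pi^\perp\Delta\Gamma.
\end{equation}

Express \eqref{eq:pencil} for $\Sigma_\flat$ in the tilde coordinates:
\[
Y^\tp\tilde SY=I,\qquad \tilde SY=\tilde DY\Lambda,\qquad \tilde\Sigma_\flat Y=\tilde SYH.
\]
We have $\tilde S,\tilde\Sigma_*,\tilde\Sigma_\flat,H\approx I$ and $\|Y\|\lesssim1$. Also, $D^{1/2}\Gamma Y\Lambda^{1/2}$ is orthogonal, so
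\begin{equation}\label{eq:orth}
\|\Delta\Gamma Y\Lambda^{1/2}\|=\|\Delta D^{-1/2}\|\lesssim\delta^3\tau.
\end{equation}
Split $Y=[Y_{\rm b},Y_{\rm o}]$ into bulk and other columns, and split $\Lambda$ and $H$ likewise. By Lemma \ref{lem:basic}(c), both $\dim L_0$ and the number $r$ of columns of $Y_{\rm o}$ are $O(k/\delta^2)$.

\emph{Step 2: the effect of holding out data.} We show that, outside a further event of probability at most $\delta$,
\begin{equation}\label{eq:split}
\|(\tilde S-\tilde S')Y_{\rm o}\|_F\lesssim\delta^3\tau\sqrt r.
\end{equation}
In the original coordinates, the data matrix is $\sqrt N S^{1/2}O$, where the $M\times N$ matrix $O$ has Haar distributed orthonormal rows and is independent of $S$. Let $n=N-n''$, and let $P_n$ project onto the first $n$ coordinates of $\mathbb R^N$. Then
\[
\Xi=S^{-1/2}(S'-S)S^{-1/2}=O\left(\tfrac NnP_n-I\right)O^\tp.
\]
The middle factor is traceless, with squared Frobenius norm $Nn''/n$. By \eqref{eq:haar} in dimension $N$, every unit vector $u$ determined by $S$ has $\mathrm E[\|\Xi u\|^2\mid S]\lesssim\delta^7\rho$. The quantity $\|\tilde S^{-1/2}(\tilde S-\tilde S')Y_{\rm o}\|_F$ does not depend on the coordinates used. It therefore equals $\|\Xi U\|_F$ for a matrix $U$ with $r$ orthonormal columns determined by $S$. Markov's inequality gives \eqref{eq:split}.

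\emph{Step 3: the oracle's outlying eigenvectors.} Put $\Psi=b(\Lambda_{\rm o}-aI)^{-1}$. The entries of $\Lambda_{\rm o}$ lie outside $\calI(3\delta)$, so $\|\Psi\|\le1-c\delta$. Apply \eqref{eq:key} to $\tilde SY_{\rm o}=\tilde DY_{\rm o}\Lambda_{\rm o}$ and substitute $\tilde S'=aI+b\Phi$. This yields
\begin{equation}\label{eq:rec}
Y_{\rm o}=\Phi Y_{\rm o}\Psi+\Pi R+E,
\end{equation}
where $R=Y_{\rm o}-\Phi Y_{\rm o}\Psi$ has norm $O(1)$ and
\[
E=\Pi^\perp\left[(\tilde S-\tilde S')Y_{\rm o}-\Delta\Gamma Y_{\rm o}\Lambda_{\rm o}\right](\Lambda_{\rm o}-aI)^{-1}.
\]
For $s>0$ with $|s-a|\ge b$, we have $(1+\sqrt s)/|s-a|\lesssim1/\tau$. Thus \eqref{eq:orth} and \eqref{eq:split} give $\|E\|_F\lesssim\delta^3\sqrt r$. Iterating \eqref{eq:rec} $d$ times,
\begin{equation}\label{eq:krylov}
\Big\|Y_{\rm o}-\sum_{l<d}\Phi^l\Pi R\Psi^l\Big\|_F\lesssim\left(\delta^2+(1-c\delta)^d\right)\sqrt r\lesssim\delta\sqrt k.
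\end{equation}

\emph{Step 4: the oracle's precision matrix.} Let $X=\tilde\Sigma_\flat-I-\Delta$. Then $\|X\|\lesssim\tau$. Lemma \ref{lem:basic}(b), applied to $\Sigma_\flat$ and to $\Sigma_0$, gives $\|X\|_F\lesssim\tau\sqrt k/\delta$.

Since $H_{\rm b}=\Lambda_{\rm b}^{-1}$, we have $\tilde\Sigma_\flat Y_{\rm b}=\tilde DY_{\rm b}$. By \eqref{eq:key},
\[
\Pi^\perp XY_{\rm b}=\Pi^\perp\Delta(\Gamma-I)Y_{\rm b}.
\]
This matrix has rank at most $\dim L_0$, and norm $O(\delta^3\tau)$ by \eqref{eq:orth}. It is therefore negligible. For the other columns,
\[
XY_{\rm o}=Y_{\rm o}(aH_{\rm o}-I)+b\Phi Y_{\rm o}H_{\rm o}+(\tilde S-\tilde S')Y_{\rm o}H_{\rm o}-\Delta Y_{\rm o}.
\]
The last two terms are negligible. In the first two, $\|aH_{\rm o}-I\|$ and $b$ are $O(\tau)$, so we may substitute \eqref{eq:krylov} with negligible error. Using $X=XYY^\tp\tilde S$, we conclude that
\begin{equation}\label{eq:oneside}
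X=\sum_{l=0}^d\Phi^l\Pi T_l+\text{negligible},\qquad \|T_l\|\lesssim\tau.
\end{equation}

Put $\Theta_\flat=\tilde\Sigma_\flat^{-1}$ and
\[
X'=\Theta_\flat-(I+\Delta)^{-1}=-(I+\Delta)^{-1}X\Theta_\flat.
\]
This symmetric matrix has norm $O(\tau)$ and differs negligibly from $-X\Theta_\flat$. Hence it too has a representation \eqref{eq:oneside}.

\emph{Step 5: sparsity in the dictionary.} Substitute the expression for $\Pi$ from Lemma \ref{lem:peel} into that representation. The terms containing $\Pi'$ have total Frobenius norm $O(d\tau\sqrt{\gamma|J|})$, which is negligible by our choice of $d$ and $\gamma$. Thus
\[
X'=G_1T+\text{negligible},
\]
where $G_1$ consists of $m\le C_\delta k$ columns of $G$ and $\|T\|\le C_\delta\tau$.

Let $P$ project onto the left singular vectors of $G_1$ with singular value at least $\theta$. Then $\|(I-P)G_1T\|_F\le\theta\sqrt m\,\|T\|$. For a sufficiently small $\theta$ depending only on $\delta$ and $\bar\rho$, the matrix $(I-P)X'$ is therefore negligible. By symmetry, so is $X'-PX'P$. Define
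\[
\Theta_1=(I+\Delta)^{-1}+PX'P.
\]
It differs negligibly from $\Theta_\flat$. It also differs from $P\Theta_\flat P+I-P$ by $O(\delta^3\tau)$ in operator norm, so $\Theta_1\succeq cI$.

The Hessian of $\mathcal L$ is thus bounded on the segment from $\Theta_\flat$ to $\Theta_1$. Its gradient at $\Theta_\flat$ is $(\tilde\Sigma_*-\tilde\Sigma_\flat)/2$, which has Frobenius norm $O(\tau\sqrt k)$ by \eqref{eq:comp}. Hence
\begin{equation}\label{eq:taylor}
\mathcal L(\Theta_1)\le\KL(\Sigma_\flat)+C\delta\rho k.
\end{equation}

We can write $\Theta_1=I+G(A_1+A_2)G^\tp$ as follows. The matrix $A_1$ represents $(I+\Delta)^{-1}-I$. It has at most $M$ nonzero entries and $\|A_1\|_F\lesssim\tau\sqrt k$. Since $P=G_1T'$ with $\|T'\|\le1/\theta$, we may take $A_2=T'X'T'^\tp$, padded with zeros. It has at most $m^2$ nonzero entries and $\|A_2\|_F\le C_\delta\tau\sqrt k$.

By Cauchy--Schwarz, a matrix $A$ with at most $q\le p$ nonzero entries has $\pen(A)\le C_\delta\|A\|_F\sqrt{q\log(ep/q)/N}$. Since $M^2\le p\le C_\delta M^2$, \eqref{eq:range} gives
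\[
\pen(A_1+A_2)\le C_\delta\rho k\left(\sqrt{\frac{\log M}{k}}+\sqrt{\frac kM\log\frac{eM}{k}}\right)\le\delta\rho k.
\]
Combining this with Lemma \ref{lem:validate}, \eqref{eq:comp} and \eqref{eq:taylor},
\[
\KL(\Sigma_{\rm RCS})\le\OPT+C\delta^{1/6}\rho k=(1+C\delta^{1/6})\,\OPT+C_\delta\rho\log M.
\]
For large $M$, the total failure probability is at most $3\delta$. Choose $\delta\le\delta_0$ with $3\delta\le\epsilon$ and $C\delta^{1/6}\le\epsilon$.
\end{proof}

\end{document}
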